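# Few Arms Nearly Attain the Best Shortfall Exponent: Multi-Period Value-at-Risk at Arbitrarily Small Risk Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-period arm selection in which τ pulls are fixed in advance, arms may be repeated, and rewards are independent. Suppose that some allocation of the pulls misses a reward target with probability at most $\lambda\le 1/2$. We prove that an allocation with only $\mathrm{poly}(1/\varepsilon)$ distinct arms misses the same target with probability at most $\lambda^{1-\varepsilon}$. The bound does not depend on the risk level λ, the horizon, the number of available arms, or the reward distributions, which are arbitrary. For finitely supported distributions given by rational data, we obtain an algorithm whose value-at-risk at level $\lambda^{1-\varepsilon}$ is at most the optimal value-at-risk at level λ. For fixed ε, it runs in time polynomial in the input length and τ. This form of guarantee is needed: at small risk levels $\Omega(1/\varepsilon)$ arms can be necessary, and approximating the least shortfall probability within any constant factor is NP-hard.

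## 1 Introduction

A decision-maker who maximizes expected reward, and who knows the reward distributions, needs only one arm of a bandit. Yu and Nikolova [2013] observed that this fails for the value-at-risk (V@R) of the cumulative reward. The best arm changes with the horizon, and in one of their experiments the best three-period plan uses three different arms. Their CuRisk algorithm therefore solves a nonlinear integer program over all allocations of the pulls, and they leave its high computational cost unresolved.

This raises a structural question: how many different arms does a risk-averse decision-maker need? The following example shows that the best single arm can be useless.

**Example 1.1 (One arm is not enough).** Arm 1 always pays 0. Arm 2 pays 1 with probability $1-\lambda$ and $-\tau$ otherwise. The goal is a positive total after τ pulls. Repeating arm 1 always fails. Repeating arm 2 fails with probability $1-(1-\lambda)^\tau$, which is close to 1 for large τ. One pull of arm 2 and $\tau-1$ pulls of arm 1 fail with probability λ. The Chernoff bound on the failure probability always has a single-arm minimizer, so optimizing that bound does not solve the problem.

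The question matters most when failure must be rare. An additive error in the failure probability is then uninformative, and the natural scale is the *shortfall exponent* $\log(1/\lambda)$.

**Example 1.2 (Highly reliable transmission).** A sender assigns τ time slots to channels with random throughput. A message must be delivered with failure probability $10^{-9}$. An additive guarantee helps only if its error is also about $10^{-9}$. A guarantee of $\lambda^{1-\varepsilon}$ with $\varepsilon=1/9$ keeps eight of the nine digits of reliability. The same ε keeps sixteen digits out of eighteen.

Our main result is that $\mathrm{poly}(1/\varepsilon)$ arms retain a $1-\varepsilon$ fraction of the shortfall exponent at every risk level $\lambda\le1/2$, with no change in the target. The pulls must be independent and chosen in advance, and arms must be repeatable. We assume nothing about moments, densities or supports. The near-optimal allocation lies in a list that depends only on the number of arms, the horizon and ε. For finitely supported distributions with rational data, searching this list is a polynomial-time approximation scheme for the exponent.

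Sections 2 and 3 give the model and the earlier work. Section 4 bounds the number of arms by a polynomial in $1/\varepsilon$ and $\log(1/\lambda)$. Section 5 removes the dependence on λ and presents the algorithm. Section 6 gives lower bounds, and Section 7 lists open problems. The proofs are in the appendix.

## 2 Problem formulation

There are $n$ arms, each with a reward distribution on $\mathbb R$. Different pulls give independent rewards. An *allocation* is a vector $m\in\mathbb Z_{\ge0}^n$ with $\sum_i m_i=\tau$, where $m_i$ is the number of pulls of arm $i$. We write $F_m(x)$ for the probability that its total reward is at most $x$.

Following [Yu and Nikolova, 2013], let
$$q_m(\lambda)=\inf\{x:F_m(x)>\lambda\},\qquad \mathrm{V@R}_\lambda(m)=-q_m(\lambda).$$
We consider two forms of the problem: minimize $\mathrm{V@R}_\lambda(m)$ for a given level λ, or minimize the *shortfall probability* $F_m(x)$ for a given target $x$.

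An allocation is *$k$-simple* if its pulls can be split into at most $k$ blocks such that:

- each block repeats one arm;
- every block except at most one has length $j2^l$, for integers $0\le j\le k$ and $l\ge0$.

A $k$-simple allocation uses at most $k$ distinct arms. There are at most $(2nk\log_2(2\tau))^k$ such allocations.

*Remark 1 (Constants).* The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. Logarithms are natural unless a base is shown.

## 3 Related work

Single-period risk-averse arm selection is now well understood; see [Howard and Ramdas, 2022] for quantiles and [Agrawal *et al.*, 2021] for tail-risk measures. Those results compare individual arms. The allocation problem studied here is that of [Yu and Nikolova, 2013], where its sample complexity is bounded for discrete rewards.

The closest algorithmic work concerns stochastic knapsack and routing. For Gaussian summands, the objective depends on just two linear statistics [Nikolova *et al.*, 2006]. For general distributions, the schemes of [Bhalgat *et al.*, 2011; Li and Yuan, 2013] relax the target as well as the probability. De [2018] keeps the target exact for Bernoulli variables, variables on a small common support, and hypercontractive variables, with an additive error in the probability. The relaxation from λ to $\lambda^{1-\varepsilon}$ appears in [Kleinberg *et al.*, 2000], where it yields an $O(1/\varepsilon)$-approximation of knapsack profit for two-valued sizes. Rare-event objectives have also been optimized through large-deviation and scaling asymptotics [Budhiraja *et al.*, 2019; Choi *et al.*, 2026]. Our guarantee keeps the target exact and is uniform over distributions and risk levels. Unlike the knapsack results, it uses the freedom to repeat an arm.

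Results on few distinct summands go back to Hoeffding [1956]. He showed that, among sums of independent indicators with a given mean, extremal ones need at most three distinct success probabilities. Daskalakis and Papadimitriou [2015] constructed small covers of such sums in total variation. Our summands are arbitrary, and their replacements must come from the given arms.

The proofs borrow several ideas. Separating ordinary from exceptional losses, and describing the ordinary ones by exponential moments, follows [Kleinberg *et al.*, 2000]. Choosing a scale at which the sum is spread out, and then passing to a compound Poisson law, is the approach of Kolmogorov and of [Le Cam, 1965]. Our shift estimate is a relative-error analogue of the Kolmogorov–Rogozin inequality [Rogozin, 1961]. We also use Cramér's change of measure, Maurey's sampling argument [Pisier, 1981], and weights similar to the sensitivities of [Langberg and Schulman, 2010]. Singling out a few dangerous items at each scale resembles the treatment of knapsack interdiction in [Chen *et al.*, 2022].

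## 4 Moderate risk levels

We first allow the number of arms to grow slowly as the risk level decreases. In return, the shortfall probability is preserved up to a small relative error.

**Theorem 4.1 (Relative-error bound).** *Let $0<\varepsilon<1$ and $0<\lambda\le1/2$. For arbitrary reward distributions and every allocation $m$, there is a $k$-simple allocation $m'$, with $k\le C(1/\varepsilon+\log(1/\lambda))^{25}$, such that*
$$F_{m'}(x)\le(1+\varepsilon)\max\{F_m(x),\lambda\}\qquad\text{for all }x\in\mathbb R.$$

The proof replaces the indicator of shortfall by a smooth function. This function changes by a controlled factor under a small shift, and also under the addition of one rare large loss. We keep a few influential pulls and pull the other arms Poisson numbers of times. The logarithm of the smoothed objective then has small second derivatives in the allocation, so random sampling gives a sparse solution.

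## 5 From moderate to arbitrary risk levels

The preceding argument keeps at least $\log(1/\lambda)$ pulls in general, so it cannot give a bound independent of λ. For very small λ we use a different argument.

We cap the losses at a height where their exponential moments determine their contribution to the shortfall exponent. Only a bounded number of losses above the cap can matter. We keep a few pulls so that any such combination of large losses in the new allocation can be imitated by *distinct* pulls of the old one. The remaining pulls are described by a bounded number of linear statistics.

**Theorem 5.1 (Small risk levels).** *Let $0<\varepsilon<1$, and suppose that $\log(1/\lambda)\ge C\varepsilon^{-4}$. For arbitrary reward distributions and every allocation $m$, there is a $k$-simple allocation $m'$, with $k\le C\varepsilon^{-6}$, such that*
$$F_{m'}(x)\le\lambda^{-\varepsilon}\max\{F_m(x),\lambda\}\qquad\text{for all }x\in\mathbb R. \tag{1}$$

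The two theorems together give our main result.

**Theorem 5.2 (Uniform bound on the number of arms).** *Let $0<\varepsilon<1$ and $k(\varepsilon)=\lceil C\varepsilon^{-100}\rceil$. For every $n$ and τ, arbitrary reward distributions, every $0<\lambda\le1/2$, and every allocation $m$, some $k(\varepsilon)$-simple allocation $m'$ satisfies (1).*

**Corollary 5.3 (Multi-period V@R bound).** *The allocation $m'$ of Theorem 5.2 satisfies $\mathrm{V@R}_{\alpha\lambda^{-\varepsilon}}(m')\le\mathrm{V@R}_\alpha(m)$ for all $\alpha\in[\lambda,\lambda^\varepsilon)$. In particular,*
$$\mathrm{V@R}_{\lambda^{1-\varepsilon}}(m')\le\mathrm{V@R}_\lambda(m).$$

The FewArms algorithm of Figure 1 searches the simple allocations. It evaluates them by rounded convolution, a technique from approximate counting [Gopalan *et al.*, 2011; Li and Shi, 2014].

**Assumption 5.1 (Explicit distributions).** Each reward distribution is given as a finite list of rational values and rational probabilities. The parameters ε and λ (or $x$) are rational. All these numbers are written in binary.

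> **Input:** reward distributions, horizon τ, level $\lambda\in(0,1/2]$, accuracy $\varepsilon\in(0,1)$.
>
> 1. Set $k=k(\varepsilon/3)$ and $\eta=\varepsilon/(6\tau)$. Choose a rational $\lambda'\in[\lambda^{1-2\varepsilon/3},\lambda^{1-\varepsilon}]$.
> 2. For each $k$-simple allocation $m$, convolve the distributions of its pulls one at a time. After each convolution, round every nonzero value of the distribution function up to the nearest $(1+\eta)^{-j}$, $j\in\mathbb Z_{\ge0}$. Call the result $\widehat F_m$.
>
> **Output:** a $k$-simple allocation maximizing $\inf\{x:\widehat F_m(x)>\lambda'\}$. If a target $x$ is given instead of λ, output one minimizing $\widehat F_m(x)$.

*Figure 1: The FewArms algorithm.*

**Theorem 5.4 (Approximation scheme).** *Under Assumption 5.1, the running time of FewArms is $(2nk\log_2(2\tau))^k$ times a polynomial in τ, $1/\varepsilon$ and the input length. Its output $\widehat m$ has the following guarantees.*

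*(a) For a given level $0<\lambda\le1/2$,*
$$\mathrm{V@R}_{\lambda^{1-\varepsilon}}(\widehat m)\le\min_m\mathrm{V@R}_\lambda(m).$$

*(b) For a given target $x$ with $p^*=\min_mF_m(x)\le1/2$, we have $F_{\widehat m}(x)\le(p^*)^{1-\varepsilon}$.*

*Both minima are over all allocations.*

*Remark 2 (Dependence on the level).* The risk level affects the running time only through its bit length. It may therefore be exponentially small in the input length.

## 6 Lower bounds

One might hope to replace $\lambda^{1-\varepsilon}$ by a constant multiple of λ. This is impossible with a bounded number of arms, and it is NP-hard with any number of arms.

**Theorem 6.1 (Number of arms).** *For every $k\ge1$ and all sufficiently small λ, there are $k+1$ three-valued arms and a target $x$ with the following property for $\tau=k+1$. Pulling each arm once gives $F_m(x)\le\lambda$, while every allocation $m'$ with at most $k$ distinct arms has*
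$$F_{m'}(x)\ge\lambda^{1-1/(12k+15)}.$$

**Theorem 6.2 (Hardness).** *Suppose that $\mathrm P\ne\mathrm{NP}$. Under Assumption 5.1, neither guarantee of Theorem 5.4 can be met in time polynomial in τ, $1/\varepsilon$ and the input length. For any constant $c\ge1$, neither can be met in time polynomial in τ and the input length if $\lambda^{1-\varepsilon}$ is replaced by $c\lambda$, or $(p^*)^{1-\varepsilon}$ by $cp^*$.*

## 7 Discussion

For independent pulls fixed in advance, the number of arms needed to retain a $1-\varepsilon$ fraction of the shortfall exponent lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-100})$, uniformly over $\lambda\le1/2$. We have not optimized the powers, and they are too large for FewArms to be practical. The correct power is open.

Other questions concern the scope of the result. The average value-at-risk depends on the whole tail below level λ, which (1) does not control. Is there a similar uniform bound for it? If each arm can be pulled only a limited number of times, few arms cannot suffice, but the exponent may still have an approximation scheme. Finally, our list of candidates has size polylogarithmic in τ, while evaluating a candidate takes time polynomial in τ. It would be useful to make that step polylogarithmic too.

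## References

[Agrawal *et al.*, 2021] S. Agrawal, W. M. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*, 2021.

[Bhalgat *et al.*, 2011] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Budhiraja *et al.*, 2019] A. Budhiraja, S. Lu, Y. Yu, and Q. Tran-Dinh. Minimization of a class of rare event probabilities and buffer probabilities of exceedance. arXiv:1902.07829, 2019.

[Chen *et al.*, 2022] L. Chen, X. Wu, and G. Zhang. Approximation algorithms for interdiction problem with packing constraints. In *ICALP*, 2022.

[Choi *et al.*, 2026] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam. Decision scaling for rare chance-constrained programs. arXiv:2603.17344, 2026.

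[Daskalakis and Papadimitriou, 2015] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Related Fields*, 162:679–705, 2015.

[De, 2018] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *SODA*, 2018.

[Gopalan *et al.*, 2011] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. An FPTAS for #knapsack and related counting problems. In *FOCS*, 2011.

[Hoeffding, 1956] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27:713–721, 1956.

[Howard and Ramdas, 2022] S. R. Howard and A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 28(3), 2022.

[Kleinberg *et al.*, 2000] J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM J. Comput.*, 30(1):191–217, 2000.

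[Langberg and Schulman, 2010] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

[Le Cam, 1965] L. Le Cam. On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace*. Springer, 1965.

[Li and Shi, 2014] J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Oper. Res. Lett.*, 42(3):197–202, 2014.

[Li and Yuan, 2013] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

[Nikolova *et al.*, 2006] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *ESA*, 2006.

[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[Rogozin, 1961] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 6:94–97, 1961.

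[Yu and Nikolova, 2013] J. Y. Yu and E. Nikolova. Sample complexity of risk-averse bandit-arm selection. In *IJCAI*, 2013.

## Appendix: Proofs

We use the standard inequalities of Chernoff, Bernstein and McDiarmid [Boucheron *et al.*, 2013].

### A.1 Preparation

Regard each pull of the given allocation as a separate arm. Let $L_1,\dots,L_\tau$ be their *losses*, that is, the negatives of their rewards. In A.1–A.3, the given allocation is the all-ones vector $\mathbf 1$, and $m\in\mathbb Z_{\ge0}^\tau$ denotes the new allocation.

We may assume that the $L_i$ are bounded and have no atoms. Indeed, arbitrary laws are weak limits of such laws. There are finitely many allocations, so a single one works along a subsequence. The desired tail inequality passes to the limit at common continuity points, and then holds everywhere by one-sided continuity.

Put
$$\varphi(z)=ze^z-e^z+1=\int_0^z ue^u\,du\ \ge 0.$$

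**Lemma A.1 (Normalization).** *Let $b\ge1$ and $0<M<\tau b$. There are $\theta>0$ and $a_1,\dots,a_\tau\in\mathbb R$ such that $Y_i=\theta L_i-a_i$ and $Z_i=\min\{Y_i,b\}$ satisfy*
$$\mathbb Ee^{Z_i}=1,\qquad d_i:=\mathbb E[Z_ie^{Z_i}]\in[0,b],\qquad \sum_id_i=M.$$
*Moreover,*
$$\mathbb P(Y_i>b)\le d_i/\varphi(b),\qquad \mathbb E\min\{Y_i^2,1\}\le4d_i. \tag{2}$$

*Proof.* For fixed $\theta\ge0$, the function $a\mapsto\mathbb Ee^{\min\{\theta L_i-a,b\}}$ decreases continuously from $e^b$ to 0, strictly wherever it is below $e^b$. It therefore equals 1 at a unique point $a_i(\theta)$. This point is $\|L_i\|_\infty$-Lipschitz in θ. Thus $d_i=\mathbb E\varphi(Z_i)$ is continuous in θ, lies in $[0,b]$, and vanishes at $\theta=0$.

Also $b-d_i=\mathbb E[(b-Z_i)e^{Z_i}]$. The integrand is bounded. It exceeds a fixed positive number only when $L_i$ lies in an interval whose length tends to 0 as $\theta\to\infty$. Since $L_i$ has no atoms, $d_i\to b$. The intermediate value theorem now gives θ.

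The first bound in (2) follows from $d_i=\mathbb E\varphi(Z_i)$. The second follows from $\varphi(z)\ge\varphi(-1)\min\{z^2,1\}$ and $\varphi(-1)>1/4$. ∎

If $\tau b\le M$, the given allocation is already $\lceil M/b\rceil$-simple, which suffices in both applications below. We therefore assume that the lemma applies.

Let $S=\sum_iY_i$, and let $S_m$ be a sum of $m_i$ independent copies of each $Y_i$. Call $m$ *admissible* if
$$\sum_im_i=\tau\qquad\text{and}\qquad\sum_im_ia_i\le\sum_ia_i.$$
The total loss of $m$ is $(S_m+\sum_im_ia_i)/\theta$. For admissible $m$, it is therefore enough to compare $\mathbb P(S_m\ge x)$ with $\mathbb P(S\ge x)$.

Let $\nu_i$ be the law of $Y_i$ restricted to $(b,\infty)$. For finite measures on $(-\infty,\infty]$, write $\|\mu\|$ for the total mass. Write $\mu\preceq\mu'$ if $\mu(y,\infty]\le\mu'(y,\infty]$ for all real $y$. Equivalently, $\int G\,d\mu\le\int G\,d\mu'$ for every nonnegative nondecreasing $G$. This order is preserved by convolution.

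**Lemma A.2 (Trimming).** *Let $\Pi\subseteq\{1,\dots,\tau\}$ and $\beta\ge\sum_{i\in\Pi}\|\nu_i\|$. Let $R\ge1$ be an integer, $\rho>1$ and $\omega>0$. Define measures ν and $\bar\nu$ by*
$$\nu(y,\infty)=\min_{H\subseteq\Pi,\ |H|\le R}\ \sum_{i\in\Pi\setminus H}\nu_i(y,\infty),\qquad \bar\nu=\nu+\omega\delta_\infty, \tag{3}$$
*and put $J=1+\log_\rho(1+\beta/\omega)$. There are a set $\mathcal C\subseteq\Pi$ with $|\mathcal C|\le RJ$ and weights $w_i\ge0$, for $i\in\Pi\setminus\mathcal C$, such that $\sum_iw_i\le\rho J$ and $\nu_i\preceq w_i\bar\nu$.*

*Proof.* The minimum in (3) is continuous and nonincreasing in $y$. It is constant for $y\le b$ and vanishes for large $y$, so it defines a measure on $(b,\infty)$.

Put $s(y)=\nu(y,\infty)+\omega$. For each integer $j\ge0$ with $\rho^{-j}s(b)\ge\omega$, choose $y_j$ with $s(y_j)=\rho^{-j}s(b)$, taking $y_0=b$. There are at most $J$ such points. Choose a minimizing set $H$ at each of them, and let $\mathcal C$ be the union of these sets. Define
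$$w_i=\rho\sum_j\nu_i(y_j,\infty)/s(y_j).$$
Each $j$ contributes at most ρ to $\sum_{i\in\Pi\setminus\mathcal C}w_i$.

For $y\ge b$, the last point $y_j\le y$ satisfies $s(y_j)\le\rho s(y)$. Hence $\nu_i(y,\infty)\le\nu_i(y_j,\infty)\le w_is(y)$. The case $y<b$ is the same as $y=b$. ∎

**Lemma A.3 (Rounding).** *Let $v$ be a nonnegative real vector with integer sum, and let $K\ge1$ be an integer. There is a nonnegative integer vector $m$ with the same sum, supported within the support of $v$, such that*
$$\sum_im_ia_i\le\sum_iv_ia_i,\qquad |m_i-v_i|\le1+v_i/K.$$
*All but at most one of its coordinates have the form $j2^l$ with $j\le2K$.*

*Proof.* If $v_i<2K$, enclose it between its floor and ceiling. Otherwise choose $l$ with $K2^l\le v_i<2K2^l$, and enclose $v_i$ between consecutive multiples of $2^l$. Start at the lower endpoints. Raise the coordinates toward their upper endpoints, in increasing order of $a_i$, until the sum is correct. The result is integral, and at most one coordinate is not an endpoint. It minimizes $\sum_im_ia_i$ among the points of the box with that sum, and $v$ is one of those points. ∎

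### A.2 Proof of Theorem 4.1

Let $D$ be an integer larger than a suitable absolute constant. We construct an admissible $O(D^{25})$-simple $m$ such that
$$\mathbb P(S_m\ge x)\le e^{O(1/D)}\max\{\mathbb P(S\ge x),e^{-D}\}\quad\text{for all }x. \tag{4}$$
The theorem follows by taking $D=\lceil C_0/\varepsilon+\log(1/\lambda)\rceil$ for a large absolute constant $C_0$.

Apply Lemma A.1 with $b=1$ and $M=D^5$. Since $\varphi(1)=1$, we have $\sum_i\|\nu_i\|\le M$. Apply Lemma A.2 to all the pulls, with
$$\beta=M,\qquad R=8M,\qquad \rho=2,\qquad \omega=e^{-2D}.$$
Then $|\mathcal C|=O(D^6)$ and $\sum_iw_i=O(D)$.

**Step 1: A shift of the target costs little.** We show that, for all $x$,
$$\mathbb P(S\ge x-8D)\le e^{O(1/D)}\,\mathbb P(S\ge x)+2e^{-2D}. \tag{5}$$

Let $f(y)=e^{\min\{y,1\}}$ and $\sigma_i^2=\mathbb E(f(Y_i)-1)^2$. The inequality $z\le e^z-1$ and (2) give $d_i\le\sigma_i^2\le12d_i$.

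Let $Y_i^*$ have density $f$ with respect to the law of $Y_i$. Since $f$ is nondecreasing, we can couple the two so that $Y_i^*\ge Y_i$. For $y'\ge y$ we have $f(y')-f(y)\le e\min\{y'-y,1\}$. Therefore
$$\mathbb E\min\{Y_i^*-Y_i,1\}\ge\sigma_i^2/e.$$

Independently for each $i$, let $Y_i'=Y_i^*$ with probability $s=48D^{-4}$, and let $Y_i'=Y_i$ otherwise. Put $S'=\sum_iY_i'$. Then $S'-S$ is at least a sum of independent $[0,1]$-valued variables whose total mean is at least $sM/e\ge16D$. By Chernoff's inequality, $S'\ge S+8D$ except with probability $e^{-2D}$.

The log-likelihood ratio of $(Y_i')$ with respect to $(Y_i)$, evaluated at $(Y_i')$, is at most $s\sum_i(f(Y_i')-1)$. The $i$th term of this sum has absolute value at most 2, mean $s\sigma_i^2$, and second moment at most $3\sigma_i^2$. By Bernstein's inequality, the sum is at most $O(sM+\sqrt{MD}+D)=O(D^3)$ except with probability $e^{-2D}$. Hence
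$$\mathbb P(S'\ge x)\le e^{O(1/D)}\,\mathbb P(S\ge x)+e^{-2D},$$
and (5) follows.

**Step 2: A smooth test function.** For bounded nondecreasing $G$, let $G(\infty)=\sup G$ and
$$VG(y)=\int G(y+z)\,\bar\nu(dz).$$
Let $\mathcal G$ be the class of bounded, positive, nondecreasing $C^4$ functions satisfying
$$|G^{(j)}|\le G\quad(1\le j\le4),\qquad VG\le D^6G.$$
This class is closed under $G\mapsto\mathbb EG(\cdot+W)$ for any real random variable $W$. Its members satisfy $G(y+1)\le eG(y)$.

Fix $x$ with $p=\mathbb P(S\ge x)\ge e^{-D}$, and define
$$g(y)=\frac1{1+e^{-(y-x+2D)}},\qquad G_x=\sum_{j\ge0}(D^{-6}V)^jg.$$
Direct differentiation gives $|g^{(j)}|\le g$ for $j\le4$. Since $D^{-6}\|\bar\nu\|\le1/2$, the series and its first four derivatives converge uniformly, and $G_x\le2$. Also $G_x=g+D^{-6}VG_x$. Thus $G_x\in\mathcal G$.

We claim that
$$G_x\ge(1-e^{-2D})\,1_{[x,\infty)},\qquad \mathbb EG_x(S)\le e^{O(1/D)}p. \tag{6}$$
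The first bound already holds for $g$. For the second, $g\le1_{[x-4D,\infty)}+e^{-2D}$, so (5) gives $\mathbb Eg(S)\le e^{O(1/D)}p$. It remains to bound $\mathbb E\,VG_x(S)$.

Let $N$ count the indices with $Y_i>1$, and let $N_i$ be the same count with $i$ omitted. Then $\mathbb P(N>R)\le M^R/R!\le e^{-R}$. When $N\le R$, definition (3) gives $\nu\preceq\sum_{i:Y_i\le1}\nu_i$. On that event,
$$\int G_x(S+z)\,\nu(dz)\le\sum_i1\{N_i\le R\}\int G_x(S-Y_i+1+z)\,\nu_i(dz).$$
By independence, the $i$th term on the right has expectation
$$\mathbb E\big[1\{Y_i>1,\ N\le R+1\}\,G_x(S+1)\big].$$
Summing over $i$, and including the event $N>R$ and the atom at infinity, gives
$$\mathbb E\,VG_x(S)\le e(R+1)\,\mathbb EG_x(S)+2Me^{-R}+2\omega.$$
Substitute this in $G_x=g+D^{-6}VG_x$. Since $D^{-6}R=O(1/D)$, we obtain (6).

**Step 3: The effect of one pull.** Put $A_i\phi(y)=\mathbb E\phi(y+Y_i)-\phi(y)$. For $i\notin\mathcal C$, let $u_i=Cd_i+D^6w_i$, where $C$ is large enough. If $G\in\mathcal G$ and $|\phi|,|\phi'|,|\phi''|\le G$, then
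$$|A_i\phi|\le u_iG. \tag{7}$$

To see this, note that $|e^{Z_i}-1-Y_i1\{|Y_i|\le1\}|\le2\min\{Y_i^2,1\}$. Since $\mathbb Ee^{Z_i}=1$, it follows that $|\mathbb E[Y_i1\{|Y_i|\le1\}]|\le8d_i$. We split $A_i\phi(y)$ according to the value of $Y_i$:

- The event $|Y_i|\le1$ contributes $O(d_i)G(y)$, by Taylor's theorem and (2).
- The event $Y_i<-1$ contributes at most $2\,\mathbb P(Y_i<-1)G(y)\le8d_iG(y)$.
- The event $Y_i>1$ contributes at most $d_iG(y)+w_iVG(y)\le(d_i+D^6w_i)G(y)$.

This proves (7). Apply it to $G$, $G'$ and $G''$, and then to $A_jG/u_j$. We get
$$|A_iG|\le u_iG,\qquad |A_iA_jG|\le u_iu_jG\qquad(G\in\mathcal G;\ i,j\notin\mathcal C). \tag{8}$$

We have $\sum_{i\notin\mathcal C}u_i=O(D^7)$. Keep one copy of each pull in $\mathcal C$, and of each other pull with $u_i>D^{-18}$. There are $O(D^{25})$ kept pulls. Let $W$ be the sum of their variables $Y_i$, and let $I$ be the set of remaining indices. We may assume that $I$ is nonempty.

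For $v\in\mathbb R_{\ge0}^I$, let $\Xi_v$ be a sum of an independent Poisson$(v_i)$ number of copies of each $Y_i$. Define
$$\Phi_x(v)=\log\mathbb EG_x(W+\Xi_v).$$
Averaging over $\Xi_v$ is the operator $\exp(\sum_iv_iA_i)$, which preserves $\mathcal G$. Thus (8) gives
$$|\partial_i\Phi_x|\le u_i,\qquad |\partial_i\partial_j\Phi_x|\le2u_iu_j. \tag{9}$$

For $i\in I$ and $G\in\mathcal G$, Taylor's theorem for $t\mapsto e^{tA_i}G$ and (8) give
$$|e^{A_i}G-(G+A_iG)|\le\tfrac12u_i^2e^{u_i}G.$$
Since $G+A_iG\ge(1-u_i)G$, the two functions on the left differ by a factor of at most $e^{u_i^2}$. Now let $m$ be an integer allocation equal to 1 outside $I$. Replacing its pulls one at a time yields
$$\big|\log\mathbb EG_x(S_m)-\Phi_x(m|_I)\big|\le\sum_{i\in I}m_iu_i^2. \tag{10}$$

**Step 4: Sampling.** Let $U=\sum_{i\in I}u_i=O(D^7)$. Consider the polytope of vectors $v\in\mathbb R_{\ge0}^I$ with
$$\sum_Iv_i=|I|,\qquad \sum_Iv_ia_i=\sum_Ia_i,\qquad \sum_Iv_iu_i=U.$$
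It contains $\mathbf 1$, and each of its vertices has at most three nonzero coordinates. Draw $K=D^{17}$ independent random vertices, each with mean $\mathbf 1$, and let $v$ be their average.

Start from the average of $K$ copies of $\mathbf 1$, and replace the copies by the sampled vertices one at a time. Each increment δ has conditional mean zero and satisfies $\sum_iu_i|\delta_i|\le2U/K$. By (9),
$$\mathbb E\Phi_x(v)\le\Phi_x(\mathbf 1)+4U^2/K.$$
Changing one vertex changes $\Phi_x(v)$ by at most $2U/K$. By McDiarmid's inequality, $\Phi_x(v)$ exceeds its mean by more than $1/D$ with probability at most $\exp(-K/(2U^2D^2))=e^{-\Omega(D)}$.

Choose $x_j$ with $\mathbb P(S\ge x_j)=e^{-j/D}$, for $j=1,\dots,D^2$. By a union bound, some $v$ with at most $3K$ nonzero coordinates satisfies $\Phi_{x_j}(v)\le\Phi_{x_j}(\mathbf 1)+O(1/D)$ for every $j$.

Round $v$ by Lemma A.3 with this $K$, and add the kept pulls. The resulting $m$ is admissible and $O(D^{25})$-simple. By (9), rounding changes each $\Phi_{x_j}$ by at most
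$$\sum_Iu_i|m_i-v_i|\le3KD^{-18}+U/K=O(1/D).$$
The error in (10) is $O(D^{-11})$ for both $m$ and $\mathbf 1$. With (6), we conclude that
$$\mathbb P(S_m\ge x_j)\le e^{O(1/D)}e^{-j/D}\quad\text{for every }j.$$
Consecutive levels differ by the factor $e^{1/D}$, so monotonicity gives (4) for all $x$. ∎

### A.3 Proof of Theorem 5.1

Put $\Lambda=\log(1/\lambda)$. Let $D$ be an integer larger than a suitable absolute constant, and suppose that $\Lambda\ge D^4$. Write $A\lesssim B$ for $A\le e^{O(\Lambda/D)}B$. We construct an admissible $O(D^6)$-simple $m$ such that
$$\mathbb P(S_m\ge x)\lesssim\mathbb P(S\ge x)+\lambda\quad\text{for all }x. \tag{11}$$
The theorem follows by taking $D=\lceil C_0/\varepsilon\rceil$ for a large absolute constant $C_0$.

Set
$$b=\Lambda/D^2,\qquad h=2D^2,\qquad M=2h\Lambda,\qquad \Delta=3\Lambda/D,$$
and apply Lemma A.1. Call a pull *large* if its value $Y_i$ exceeds $b$. By (2), the expected number of large pulls is at most $\beta=M/\varphi(b)=O(D^4e^{-b})$. Since $b\ge D^2$,
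$$3\beta+e^{-b}\le e^{-b/2},\qquad (e^{-b/2})^h=\lambda. \tag{12}$$

For $0\le t\le1$, let $\psi_i(t)=\log\mathbb Ee^{tZ_i}$. This function is convex, vanishes at 0 and 1, and has $\psi_i'(1)=d_i$. Hence
$$-(1-t)d_i\le\psi_i(t)\le0. \tag{13}$$
For a set $T$ of indices, write $Y_T$, $Z_T$ and $\psi_T$ for the corresponding sums over $T$. Define
$$g(y)=\min\{1,e^y\},\qquad \Gamma_T(y)=\min_{0\le t\le1}e^{\psi_T(t)+ty}.$$

**Step 1: A converse to the Chernoff bound.** We show that, for every $T$ and $y$,
$$\Gamma_T(y)\lesssim\mathbb Eg(y+Z_T)+\lambda. \tag{14}$$

Let $\ell_i=tZ_i-\psi_i(t)$ and $\ell=\sum_{i\in T}\ell_i$. Let $\mathbb P_t$ be the measure with density $e^\ell$, and put $\kappa(t)=\mathbb E_t\ell$. The function κ is continuous, with $\kappa(0)=0$ and $\kappa(1)=\sum_Td_i$.

By (13), $\ell_i\le b$. For $z\le b$, the integral formula for φ gives $z^2e^z\le(b+2)\varphi(z)$. The $\ell_i$ are independent under $\mathbb P_t$, so $\mathrm{Var}_t(\ell)\le(b+2)\kappa(t)$. Chebyshev's inequality now gives
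$$\kappa(t)\le2\Lambda\quad\Longrightarrow\quad\mathbb P_t\big(|\ell-\kappa(t)|\le\Delta\big)\ge1/2. \tag{15}$$

Write $\Gamma_T(y)=e^{-r}$, where $r\ge0$. We may assume that $r\le\Lambda$. There are two cases.

- If $\kappa(1)\ge r+\Delta$, choose $t>0$ with $\kappa(t)=r+\Delta$. On the event in (15), we have $r\le\ell\le r+2\Delta$. Since $r\ge-\psi_T(t)-ty$, this implies $y+Z_T\ge0$. Thus $g(y+Z_T)e^{-\ell}\ge e^{-r-2\Delta}$.
- Otherwise take $t=1$, so that $\ell=Z_T$. On the event in (15), we have $\ell\le r+2\Delta$. Also $e^y\ge\Gamma_T(y)$. Thus $g(y+Z_T)e^{-\ell}=\min\{e^{-\ell},e^y\}\ge e^{-r-2\Delta}$.

In both cases $\mathbb Eg(y+Z_T)\ge\frac12e^{-r-2\Delta}$, which proves (14).

**Step 2: Softening the target.** We show that
$$\mathbb Eg(S-x)\lesssim\mathbb P(S\ge x)+\lambda. \tag{16}$$

Fix $s\in[0,\Lambda]$. Since $d_i\le b$ and $M=2h\Lambda$, we can greedily form $h$ disjoint sets $T$, each satisfying
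$$s+b+\Delta\le\sum_Td_i\le s+2b+\Delta\le2\Lambda.$$
For each of them, (15) with $t=1$ and the inequality $Y_T\ge Z_T$ give
$$\mathbb P(Y_T\ge s+b)\ge\tfrac12e^{-s-2b-2\Delta}.$$
By independence, it follows that
$$\mathbb P(S-Y_T\ge x-s-b)\le2e^{s+2b+2\Delta}\,\mathbb P(S\ge x).$$

On the other hand, Markov's inequality gives $\mathbb P(Y_T>b)\le\mathbb P(Z_T>b)+\beta\le e^{-b}+\beta$. By (12), the probability that all $h$ sets have $Y_T>b$ is at most λ. If $S\ge x-s$ and some set has $Y_T\le b$, then $S-Y_T\ge x-s-b$. Consequently,
$$\mathbb P(S\ge x-s)\le\lambda+2he^{s+2b+2\Delta}\,\mathbb P(S\ge x).$$

Insert this bound, for $s\le\Lambda$, in the identity $\mathbb Eg(S-x)=\int_0^\infty e^{-s}\,\mathbb P(S\ge x-s)\,ds$. We obtain
$$\mathbb Eg(S-x)\le2\lambda+2h\Lambda e^{2b+2\Delta}\,\mathbb P(S\ge x).$$
Since $\Lambda\ge D^4$, this is (16).

**Step 3: The new allocation.** Let $\Pi=\{i:d_i\le\Lambda/D^4\}$. At most $4D^6$ indices lie outside Π. Apply Lemma A.2 to Π with
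$$R=h,\qquad \rho=e^{\Lambda/D^3},\qquad \omega=\lambda.$$
Then $J=O(D^3)$ and $|\mathcal C|=O(D^5)$. Put $I=\Pi\setminus\mathcal C$, and set $m_i=1$ outside $I$.

Each function $\chi_i(t)=td_i-\psi_i(t)$ is continuous and nondecreasing, with $\chi_i(0)=0$ and $\chi_i(1)=d_i$. Choose $O(D^3)$ points $t_j$, including 0 and 1, such that $\sum_I\chi_i$ increases by at most $\Lambda/D$ between consecutive points.

Consider the vectors $v\in\mathbb R_{\ge0}^I$ that agree with $\mathbf 1$ on all the linear functionals
$$\sum_Iv_i,\qquad \sum_Iv_ia_i,\qquad \sum_Iv_iw_i,\qquad \sum_Iv_i\chi_i(t_j).$$
They form a nonempty polytope. Choose a vertex $v$, which has $O(D^3)$ nonzero coordinates. The constraint at $t=1$ gives $\sum_Iv_id_i=\sum_Id_i$. Monotonicity of the $\chi_i$ then gives $|\sum_I(v_i-1)\psi_i(t)|\le\Lambda/D$ for all $t\in[0,1]$.

Round $v$ by Lemma A.3 with $K=D^3$. The resulting $m$ is admissible and $O(D^6)$-simple. On $I$ we have $m_i\le2v_i+1$ and
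$$\sum_Id_i|m_i-v_i|\le O(D^3)\,\Lambda/D^4+M/D^3=O(\Lambda/D).$$
Using (2), (13) and Lemma A.2, we conclude that
$$\sum_\Pi m_i\psi_i(t)\le\psi_\Pi(t)+O(\Lambda/D),\qquad \sum_\Pi m_i\|\nu_i\|\le3\beta,\qquad \sum_Im_i\nu_i\preceq3\rho J\,\bar\nu. \tag{17}$$

**Step 4: An upper bound for the new allocation.** Fix $x$, and define
$$W=\sum_{i\notin\Pi}Y_i-x,\qquad \Theta(y)=\mathbb E\,\Gamma_\Pi(W+y),\qquad \Theta(\infty)=1.$$
The function Θ is nondecreasing, with values in $[0,1]$. For a set $H$ of pulls, let $\nu_H$ be the convolution of their measures $\nu_i$, with $\nu_\emptyset=\delta_0$. For the original allocation, put
$$\mu_j=\sum_{H\subseteq\Pi,\ |H|=j}\nu_H,\qquad B=\sum_{j=0}^h\int\Theta\,d\mu_j.$$
We show that
$$\mathbb P(S_m\ge x)\lesssim B+\lambda. \tag{18}$$

Consider the pulls that $m$ makes of arms in Π, regarding different copies as different pulls. By (17) and (12), more than $h$ of them are large with probability at most $(3\beta)^h\le\lambda$.

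Suppose that the large ones form exactly the set $H$, with $|H|\le h$. Each of the others then equals its capped value. Condition on $W$ and on the values in $H$, and apply the Chernoff bound to the capped values of the others. By (13), removing $H$ raises their log-moment generating function by at most $h\Lambda/D^4$. With the first bound in (17), this gives
$$\mathbb P(S_m\ge x)\lesssim\lambda+\sum_{|H|\le h}\int\Theta\,d\nu_H, \tag{19}$$
where $H$ ranges over sets of these new pulls.

Group the sets $H$ by the number $j$ of their pulls from $\mathcal C$ and the number $l$ of their pulls from $I$. By the last bound in (17), the measures $\nu_H$ in one group have a sum that is
$$\preceq(3\rho J)^l\,\mu_j*\bar\nu^{*l}.$$
Since $\|\mu_j\|\le1$ and $\|\bar\nu\|\le1$, replacing $\bar\nu$ by ν lowers $\int\Theta\,d(\mu_j*\bar\nu^{*l})$ by at most $l\lambda$.

We now return to distinct pulls of the original allocation. For every $H\subseteq\Pi$ with $|H|\le h$, definition (3) gives
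$$\nu_H*\nu\preceq\sum_{i\in\Pi\setminus H}\nu_{H\cup\{i\}}.$$
Summing over $H$ yields $\mu_j*\nu\preceq(j+1)\mu_{j+1}$. Hence $\mu_j*\nu^{*l}\preceq h^l\mu_{j+l}$ whenever $j+l\le h$.

The sum in (19) is therefore at most $(h+1)^2(3\rho Jh)^h(B+\lambda)$. The logarithm of the prefactor is $2\Lambda/D+O(D^2\log D)=O(\Lambda/D)$. This proves (18).

**Step 5: Comparison with the original allocation.** Let $H\subseteq\Pi$. By (13), $\Gamma_\Pi\le\Gamma_{\Pi\setminus H}$. Apply (14) to $\Pi\setminus H$ and use $Z_i\le Y_i$. This gives
$$\int\Theta\,d\nu_H\lesssim\mathbb E\big[g(S-x)\,1\{Y_i>b\text{ for all }i\in H\}\big]+\lambda\|\nu_H\|.$$
Let $N$ count the large pulls in Π. We have $\sum_H\|\nu_H\|\le e^\beta\le2$. Summing over $H$ therefore gives
$$B\lesssim\mathbb E[2^Ng(S-x)]+\lambda.$$
Since $\mathbb P(N=j)\le\beta^j$, (12) implies
$$\mathbb E[2^Ng(S-x)]\le2^h\,\mathbb Eg(S-x)+\sum_{j>h}(2\beta)^j\le2^h\,\mathbb Eg(S-x)+\lambda.$$
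Finally, $2^h\lesssim1$, so (16) gives $B\lesssim\mathbb P(S\ge x)+\lambda$. Together with (18), this proves (11). ∎

### A.4 Proofs of Theorem 5.2, Corollary 5.3 and Theorem 5.4

*Theorem 5.2.* If Theorem 5.1 applies, there is nothing more to prove. Otherwise $\log(1/\lambda)=O(\varepsilon^{-4})$. Theorem 4.1 with accuracy $\varepsilon/2$ then gives an $O(\varepsilon^{-100})$-simple allocation. It satisfies (1) because $1+\varepsilon/2\le2^\varepsilon\le\lambda^{-\varepsilon}$. ∎

*Corollary 5.3.* For $x<q_m(\alpha)$ we have $F_m(x)\le\alpha$, so (1) gives $F_{m'}(x)\le\alpha\lambda^{-\varepsilon}$. Hence $q_{m'}(\alpha\lambda^{-\varepsilon})\ge q_m(\alpha)$. ∎

*Theorem 5.4.* Convolution preserves multiplicative inequalities between distribution functions. Therefore
$$F_m\le\widehat F_m\le(1+\eta)^\tau F_m\le2^{\varepsilon/3}F_m.$$

Let $p_0$ be the least positive probability in the input. Every nonzero value of an intermediate distribution function is at least $p_0^\tau$. Each rounded function thus has $O(1+\tau\eta^{-1}\log(1/p_0))$ steps. Its values and step locations have polynomial bit length. Multiplying by the number of $k$-simple allocations gives the running time.

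For (a), let $m^*$ be optimal. Let $m'$ be the allocation that Theorem 5.2 gives for $m^*$ with accuracy $\varepsilon/3$. For every $x<q_{m^*}(\lambda)$,
$$\widehat F_{m'}(x)\le2^{\varepsilon/3}\lambda^{1-\varepsilon/3}\le\lambda'.$$
By the choice of the output, $F_{\widehat m}(x)\le\widehat F_{\widehat m}(x)\le\lambda'\le\lambda^{1-\varepsilon}$ for the same values of $x$. This proves (a).

For (b), the same comparison gives $F_{\widehat m}(x)\le\lambda^{1-\varepsilon}$ for every positive $\lambda\in[p^*,1/2]$. Take $\lambda=p^*$, or let $\lambda\downarrow0$ if $p^*=0$. ∎

### A.5 Proofs of Theorems 6.1 and 6.2

Take a graph and add a loop at every vertex. Number its edges, including the loops, by $e=1,\dots,r$. Put $T=6r+1$ and fix $0<\xi\le16^{-r}$.

Create one arm for each vertex. For edge $e$, give the loss value $2r+e$ to one endpoint and the loss value $T-(2r+e)$ to the other. A loop gives both values to the same arm. Each arm incurs each of its values $z$ with probability $\xi^z$, and has loss 0 otherwise.

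The $2r$ nonzero values are distinct and lie in $[2r+1,4r]$. One such value is less than $T$, and any three sum to more than $T$. A total loss of exactly $T$ therefore requires the two values of one edge.

Call an allocation *independent* if it pulls τ distinct, pairwise nonadjacent vertices. Any other allocation has two pulls at the endpoints of an edge or a loop, so
$$F_m(-T)\ge\xi^T. \tag{20}$$
For an independent allocation, an outcome with total loss at least $T$ has total loss at least $T+1$, and so has probability at most $\xi^{T+1}$. An outcome is determined by its set of nonzero values, so there are at most $4^r$ outcomes. Hence
$$F_m(-T)\le4^r\xi^{T+1}\le\lambda:=\xi^{T+1/2}. \tag{21}$$
Note that $\xi^T=\lambda^{1-1/(12r+3)}$.

For Theorem 6.1, take $k+1$ vertices with only their loops, so that $r=\tau=k+1$. An allocation with at most $k$ arms repeats an arm. The claim follows from (20) and (21) with $x=-T$.

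For Theorem 6.2, we reduce from the NP-complete problem of deciding whether a graph has an independent set of size τ. Take $\varepsilon=1/(12r+4)$ and $\xi=16^{-s}$, where $s$ is the least integer with $s\ge r$ and $4^s>c$. (For the first assertion, take $c=1$.) The instance has polynomial size, and both $\lambda^{1-\varepsilon}$ and $c\lambda$ are less than $\xi^T$.

Suppose that an independent set of size τ exists. By (20) and (21), either guarantee on the shortfall probability at $-T$ forces the output to be independent. Either V@R guarantee does too. Indeed, the losses are integers, so an independent allocation has $\mathrm{V@R}_\lambda\le T-1$. Every other allocation has $\mathrm{V@R}_\alpha\ge T$ for all $\alpha<\xi^T$. Checking whether the output is independent therefore decides the problem. ∎
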